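# Magnitude Divergence: Locality of Magnitude and the Jensen–Shannon Limit of the Magnitude Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnitude distance compares finite datasets and has been proposed as a loss for generative models. We determine what it measures about the distributions behind the data. After debiasing and averaging over batch sizes, it converges to the Jensen–Shannon divergence as the scale grows, for every pair of probability measures on $\mathbb R^D$. The proof rests on a locality theorem for magnitude whose constants depend only on the doubling dimension of the data. It requires neither nonnegative weights nor separated points. We also show that each outlier, wherever it lies, changes magnitude by at most a constant. These results give a robust estimator whose error does not depend on the ambient dimension and whose rate has the optimal exponent. Finally, we prove that the uncorrected loss is biased: at any finite family of critical scales, no continuous data density is a local minimizer of its large-sample limit.

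## 1. Introduction

This paper identifies the statistical quantity behind the *magnitude distance* of Torkamani, Gouk and Sarkar (2026a),
$$d^t(X,Y)=2\operatorname{Mag}_t(X\cup Y)-\operatorname{Mag}_t(X)-\operatorname{Mag}_t(Y).$$
Those authors give experimental evidence that $d^t$ resists outliers, stays informative in high dimensions, and can train a generative network, which they call MagGN. Their theorems concern fixed finite sets. They leave open whether $d^t$ distinguishes distributions, how many samples it needs, and whether minimizing it recovers the data distribution.

The obstacle is that magnitude is computed from the inverse of a kernel matrix. This matrix can be arbitrarily ill-conditioned, and the resulting weights can be negative. A priori, one point could affect the weights everywhere. We prove that on data of bounded intrinsic dimension its effect on locally summed weights is bounded and decays exponentially. This makes a statistical theory possible, and the quantity that emerges is the objective of the original generative adversarial network (GAN).

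Our contributions are as follows.

- In Section 4 we define the *magnitude divergence* $J^t$, a debiased magnitude distance between batches of random size. Theorem 4.2 shows that $J^t(P,Q)\to \mathrm{JS}(P,Q)$ for all $P$ and $Q$, with an error bound.
- In Section 5 we prove locality (Theorem 5.1) and robustness to arbitrary outliers (Theorem 5.3). We deduce a finite-sample guarantee free of the ambient dimension (Theorem 5.4). We also prove a law of large numbers for magnitude, and show that the area under the magnitude function recovers Shannon entropy (Theorems 5.6 and 5.7).
- In Section 6 we show that the MagGN loss is inconsistent, and that $J^t$ is consistent on model classes that are totally bounded in total variation.

All proofs are in the appendices.

## 2. Related Work

### 2.1 Magnitude of Metric Spaces

The magnitude of a metric space is due to Leinster (2013). Meckes (2015) developed its potential theory and showed that it recovers Minkowski dimension in $\mathbb R^D$, through comparisons whose constants depend on $D$. This fails for general spaces of negative type (Pendyala, 2026).

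Torkamani et al. (2026a) bound $d^t(X,Y)$ by $2|X\cup Y|$ when the weights are nonnegative. The inequality $\operatorname{Mag}_t(X)\le |X|$ of Gomi and Meckes (2025) removes that assumption. These bounds still allow one outlier to have an effect as large as the whole dataset. Submodularity would prevent this, but magnitude is not submodular (Andreeva et al., 2025). In applications, Limbeck et al. (2024) measure diversity by an area under the magnitude function, and Torkamani et al. (2026b) use the magnitude potential to study generalization.

Exponential localization of kernel interpolants is known for quasi-uniform points on a fixed manifold (Hangelbroek et al., 2010). Our proof uses exponential weights in the manner of Combes and Thomas (1973). We replace Sobolev spaces by the random-partition representation of the kernel (Rahimi and Recht, 2007; O'Reilly and Tran, 2022). Pendyala (2026) also treats separately the hyperplanes that split a cluster, in a proof of continuity.

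### 2.2 Dataset and Distribution Distances

Our debiasing follows that of minibatch transport losses (Salimans et al., 2018; Fatras et al., 2021). Our weights on batch sizes come from the formula expressing discrete entropy through the species accumulation curve (Zhang, 2012; Chao et al., 2013). Magnitude takes the place of the number of species.

Entropies and divergences can also be estimated from nearest neighbours (Kozachenko and Leonenko, 1987; Penrose and Yukich, 2013) and from kernel spectra (Bach, 2023). The exponent in our rate is the one found by Han et al. (2020) for the entropy of Lipschitz densities. Our lower bound uses moment matching, as in Wu and Yang (2016).

### 2.3 Push-Forward Generative Models

With an optimal discriminator, a GAN minimizes the Jensen–Shannon divergence (Goodfellow et al., 2014). Sinn and Rawat (2018) replace the discriminator by kernel density estimates. Bellemare et al. (2017) showed that sample Wasserstein losses can have the wrong minimizer. The bias that we find for MagGN persists as the batch size tends to infinity.

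## 3. Preliminaries

For a finite set $X\subset\mathbb R^D$ and $t>0$, the similarity matrix $\zeta_t=(e^{-t|x-y|})_{x,y\in X}$ is positive definite (Leinster, 2013). Repeated sample points are counted once.

**Definition 3.1 (Magnitude).** The *weighting* of $X$ is $w_X^t=\zeta_t^{-1}\mathbf 1$. We view it as a signed measure and write $w(g)=\sum_x w(x)g(x)$. The *magnitude* and the *potential* of $X$ are
$$\operatorname{Mag}_t(X)=w_X^t(1),\qquad h_X^t(z)=\sum_{x\in X}w_X^t(x)e^{-t|z-x|}.$$
All three vanish when $X=\emptyset$.

Magnitude is the maximum of $v(1)^2/(v^\top\zeta_tv)$ over nonzero $v$ supported on $X$, so it increases under inclusion (Leinster, 2013, Proposition 2.4.3).

**Definition 3.2 (Doubling dimension).** Let $S\subset\mathbb R^D$ be closed. For $z\in S$ put $B(z,r)=\{x\in S:|x-z|\le r\}$. The set $S$ has *doubling dimension at most $m$* if every $B(z,2r)$ is covered by at most $2^m$ such balls of radius $r$.

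Examples include compact submanifolds, finite unions of affine subspaces, and $\mathbb R^D$ itself with $m=O(D)$. Throughout, $S$ is such a set. **Unless stated otherwise, the positive constants $a,c,C$ depend only on $m$.** We write $N_t(A)$ for the least number of Euclidean balls of radius $1/t$ that cover $A$.

For Borel probability measures $P,Q$ on $S$, let $R=(P+Q)/2$, and let $f=dP/d(P+Q)$ be the optimal discriminator. The Jensen–Shannon divergence is
$$\mathrm{JS}(P,Q)=\int\psi(f)\,dR,\qquad \psi(u)=\log2+u\log u+(1-u)\log(1-u).$$

## 4. Magnitude Divergence

Two independent samples from the same distribution are generally at positive magnitude distance. We subtract this self-distance and then average over the batch size.

**Definition 4.1 (Magnitude divergence).** Given $k\ge 2$, draw $j\sim\mathrm{Binomial}(k,1/2)$. Let $X,X'$ be samples from $P$ of sizes $j,k-j$, and let $Y,Y'$ be samples from $Q$ of sizes $j,k-j$, all independent given $j$. Set
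$$\Delta_k^t=\tfrac14\,\mathbb E\big[d^t(X,Y')+d^t(Y,X')-d^t(X,X')-d^t(Y,Y')\big],\qquad J^t(P,Q)=\sum_{k\ge2}\frac{\Delta_k^t}{k(k-1)}.$$

The weights $1/(k(k-1))$ sum to one. Clearly $J^t$ is symmetric and $J^t(P,P)=0$. For two point masses, summing the series gives
$$J^t(\delta_x,\delta_y)=\log 2\cdot\tanh(t|x-y|/2).$$
Thus $J^t$ varies with the distance between disjoint supports, where JS is constant.

The following quantity measures how well the optimal discriminator is resolved at scale $t$:
$$\omega_t=\inf\Big\{\|f-g\|_{L^1(R)}+\frac{\operatorname{Lip}(g)}{t}\ :\ g:S\to[0,1]\text{ Lipschitz}\Big\}.$$
We have $\omega_t\le 1/2$. Also $\omega_t\to0$ as $t\to\infty$, because Lipschitz functions are dense in $L^1(R)$.

**Theorem 4.2 (Main theorem).** *For all Borel probability measures $P,Q$ on $S$ and all $t>0$, the series defining $J^t$ converges absolutely, and*
$$|J^t(P,Q)-\mathrm{JS}(P,Q)|\le C\,\omega_t\log(e/\omega_t).$$
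*In particular, for every pair of Borel probability measures on $\mathbb R^D$,*
$$\lim_{t\to\infty}J^t(P,Q)=\mathrm{JS}(P,Q).$$

No density or moment is assumed. The measures may have atoms, fractal parts, or parts of different dimensions. The definition of $J^t$ contains no normalization involving a dimension.

## 5. Properties

### 5.1 Locality

Magnitude splits into local contributions, each of which depends only weakly on distant points.

**Theorem 5.1 (Locality).** *For each $t>0$ there are $1/t$-separated points $z_i\in S$ and continuous functions $\chi_i:S\to[0,1]$, with $\sum_i\chi_i=1$ and $\chi_i=0$ outside $B(z_i,C/t)$, such that for all finite $X,Y\subset S$,*
$$|w_X^t(\chi_i)-w_Y^t(\chi_i)|\le Ce^{-at\operatorname{dist}(z_i,\,X\triangle Y)}\quad\text{for all }i,$$
$$|h_X^t(z)-h_Y^t(z)|\le Ce^{-at\operatorname{dist}(z,\,X\triangle Y)}\quad\text{for all }z\in S.$$

The constants do not depend on $D$, on the number of points, or on how close the points are.

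**Corollary 5.2.** *For finite $X,Y\subset S$ and all $t>0$,*
$$cN_t(X)\le\operatorname{Mag}_t(X)\le CN_t(X),\qquad |\operatorname{Mag}_t(X)-\operatorname{Mag}_t(Y)|\le CN_t(X\triangle Y).$$

### 5.2 Robustness to Outliers

Outliers need not respect the low-dimensional structure of the data. The next theorem places no condition on them.

**Theorem 5.3.** *Let $X,Y\subset S$ and $O,O'\subset\mathbb R^D$ be finite. For all $t>0$,*
$$0\le \operatorname{Mag}_t(X\cup O)-\operatorname{Mag}_t(X)\le C|O|.$$
*Consequently $|d^t(X\cup O,Y\cup O')-d^t(X,Y)|\le C(|O|+|O'|)$.*

The constant must depend on $m$, as an example in Appendix B shows.

### 5.3 Performance in High Dimensions

Suppose we observe independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, with $n\ge2$. Choose $k$ distinct indices uniformly at random and split them by fair coins into $I$ and $I'$. Let $X,Y$ consist of the sample points indexed by $I$, and $X',Y'$ of those indexed by $I'$. Define $\hat\Delta_k^t$ as in Definition 4.1, averaging only over $I$ and $I'$, and put
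$$\hat J_n^t=\sum_{k=2}^n\frac{\hat\Delta_k^t}{k(k-1)}.$$

**Theorem 5.4.** *Let $S$ be bounded. Suppose that an adversary inspects the samples and replaces at most $\varepsilon n$ points by arbitrary points of $\mathbb R^D$. With probability at least $1-\delta$,*
$$|\hat J_n^t-\mathrm{JS}(P,Q)|\le C\Big[\omega_t\log\frac e{\omega_t}+\frac{N_t(S)}n+\Big(\sqrt{\frac{\log(2/\delta)}n}+\varepsilon\Big)\log n\Big].$$

The ambient dimension does not appear. On clean data, the estimator is consistent for all $P,Q$ on $S$ whenever $t\to\infty$ and $N_t(S)=o(n)$.

If $f$ is Lipschitz and $N_t(S)=O(t^r)$ with $r\ge1$, the choice $t=n^{1/(r+1)}$ gives error $O(n^{-1/(r+1)}\log n)$. No estimator has a better exponent.

**Proposition 5.5.** *Let $S=[0,1]^r$ and $\gamma>1/(r+1)$. There is $c=c(r,\gamma)>0$ such that, for large $n$, every estimator of JS has error at least $cn^{-\gamma}$ with probability at least $1/3$ on some pair $P,Q$ whose optimal discriminator is $1$-Lipschitz.*

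### 5.4 The Uncorrected Distance over Values of $t$

Here $S=\mathbb R^D$, and $X_n,Y_n$ are independent samples of size $n$ from densities $p,q$. Neighbouring points are about $n^{-1/D}$ apart. We therefore call $t=(n/\lambda)^{1/D}$, with $\lambda>0$ fixed, a *critical scale*.

**Theorem 5.6.** *There is a nondecreasing function $\phi\in C^2[0,\infty)$, depending only on $D$, with the following properties.*

1. *The functions $\phi,\phi',\phi''$ are bounded, $\phi(0)=0$, $\phi'(0)=1$, $\phi''(0)<0$, and $\phi(2\lambda)\le4\phi(\lambda)$.*
2. *Put $\Phi_\lambda(u)=\lambda^{-1}\int\phi(\lambda u(z))\,dz$. For all densities $p,q$ and $t=(n/\lambda)^{1/D}$, almost surely,*
$$\tfrac1n\operatorname{Mag}_t(X_n)\to\Phi_\lambda(p),\qquad \tfrac1n\operatorname{Mag}_t(X_n\cup Y_n)\to\Phi_\lambda(p+q).$$

Torkamani et al. (2026a) recommend summing over scales in geometric progression. The continuous version of this sum is integration against $dt/t$, and it has an explicit limit. Write $H(p)=-\int p\log p$.

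**Theorem 5.7.** *There is a real number $c_D$ such that, for bounded and compactly supported densities $p,q$, the following limits hold in $L^1$:*
$$\frac Dn\int_1^\infty\big(\operatorname{Mag}_t(X_n)-n\big)\frac{dt}t+\log n\ \to\ H(p)+c_D,$$
$$\frac Dn\int_1^\infty\big(d^t(X_n,Y_n)-2n\big)\frac{dt}t+2\log(4n)\ \to\ 4\,\mathrm{JS}(p,q)+H(p)+H(q)+2c_D.$$

Since JS is bounded and $H(q)$ is unbounded below, the second limit rewards a generator for collapsing.

### 5.5 Computational Cost

Averaging over batch sizes is inexpensive. If $\zeta_t=TT^\top$ is the Cholesky factorization for an ordered set, the magnitude of its first $k$ points is $\sum_{j\le k}(T^{-1}\mathbf 1)_j^2$. Order the indices at random, and factor the matrices of the $x$-sequence, the $y$-sequence, and a sequence that picks $x_i$ or $y_i$ by a fair coin, skipping repeated points. These three factorizations of size at most $n$ give an unbiased estimate of $\hat J_n^t$.

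## 6. Application: Push-Forward Generative Modelling

The MagGN loss is a sum, over finitely many scales, of the normalized distances $d^t(X,Y)/\operatorname{Mag}_t(X\cup Y)$. Let $p$ be the data density and $q$ the generated density. At critical scales with parameters $\lambda_1,\dots,\lambda_k$, Theorem 5.6 shows that the loss converges almost surely to
$$\mathcal L(q)=\sum_{i=1}^k\Big(2-\frac{\Phi_{\lambda_i}(p)+\Phi_{\lambda_i}(q)}{\Phi_{\lambda_i}(p+q)}\Big).$$
Normalization does not remove the bias.

**Theorem 6.1.** *Let $p$ be any continuous density on $\mathbb R^D$, and let $\lambda_1,\dots,\lambda_k>0$. For every $\varepsilon>0$ there is a density $q$ with $|q-p|\le\varepsilon p$ and $\mathcal L(q)<\mathcal L(p)$.*

The magnitude divergence has the correct target.

**Corollary 6.2.** *Let $P$ be a probability measure on $S$, and let $\mathcal Q$ be a family of such measures that is totally bounded in total variation. Then $J^t(P,Q)\to\mathrm{JS}(P,Q)$ uniformly over $Q\in\mathcal Q$. If $P\in\mathcal Q$ and $Q_t$ minimizes $J^t(P,\cdot)$ over $\mathcal Q$ up to $o(1)$, then $Q_t\to P$ in total variation.*

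With $S=\mathbb R^D$, this applies to any class of generators whose outputs lie in a fixed bounded set and are then perturbed by a fixed nondegenerate Gaussian noise.

## 7. Conclusion

Magnitude is local on data of bounded intrinsic dimension. As a result, the debiased magnitude distance computes the GAN objective without a discriminator, robustly and at a rate independent of the ambient dimension.

Our constants grow rapidly with $m$, and we have not tested $J^t$ in training. We also do not claim that $J^t$ is nonnegative at finite $t$. Whether it is remains open.

## A. Proofs: Locality

Doubling dimension is invariant under dilation, so in Appendices A–C we take $t=1$ and drop it from the notation. For finitely supported signed measures on $\mathbb R^D$, put
$$\langle v,w\rangle=\sum_{x,y}v(x)w(y)e^{-|x-y|},\qquad\|w\|^2=\langle w,w\rangle.$$
The weighting satisfies $\langle w_X,v\rangle=v(1)$ for every $v$ supported on $X$.

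By doubling, a $\delta$-separated subset of $S$ of diameter at most $r$ has at most $C(1+r/\delta)^m$ points. Fix a maximal $1$-separated subset $\{z_1,z_2,\dots\}$ of $S$. Then for every $b>0$,
$$\sup_{x\in\mathbb R^D}\sum_ie^{-b|z_i-x|}\le C(m,b).\tag{1}$$

We also need a matrix form of a scaling inequality of Meckes (2015). Recall the identity
$$\frac{e^{-tr}}t=\frac1{2\sqrt\pi}\int_0^\infty\sigma^{-3/2}e^{-t^2/(4\sigma)}e^{-\sigma r^2}\,d\sigma.$$
Gaussian kernels are positive semidefinite, and their coefficients here decrease in $t$. So on every finite set,
$$\zeta_{t'}\preceq(t'/t)\,\zeta_t\qquad(t\le t').\tag{2}$$

**Random cuts.** A *cut* $(\xi,u)\in\mathbb R^D\times\mathbb R$ divides space into $\{x:\xi\cdot x\le u\}$ and its complement. It *splits* a set if both parts meet the set. Let $\Lambda$ be $\sqrt{\pi/2}$ times the product of standard Gaussian measure and Lebesgue measure. The cuts that split $\{x,y\}$ have $\Lambda$-measure $|x-y|$.

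Dudley's inequality (Vershynin, 2018, Chapter 8) bounds $\mathbb E\sup_{x,y\in A}\xi\cdot(x-y)$ by an absolute constant times $\int_0^\infty\sqrt{\log N_{1/\delta}(A)}\,d\delta$. Hence there is $W=W(m)\ge1$ with
$$\Lambda\{\text{cuts that split }B(z,r)\}\le Wr.\tag{3}$$

Take a Poisson process of cuts with intensity $\Lambda$. Two points lie in the same *cell* if no cut of the process separates them, which has probability $e^{-|x-y|}$. Writing $K$ for cells and $K_x$ for the cell of $x$, we obtain
$$\langle v,w\rangle=\mathbb E\sum_Kv(K)w(K).\tag{4}$$

**Lemma A.1 (Partition of unity).** *There are $L=L(m)\ge1$ and continuous $\chi_i:S\to[0,1]$, with $\sum_i\chi_i=1$ and $\chi_i=0$ outside $B(z_i,L)$, such that every finitely supported $w$ on $S$ satisfies*
$$\sum_i\|\chi_iw\|^2\le C\|w\|^2.\tag{5}$$

*Proof.* Fix $i$. For each $r=2^jL$ with $j\ge0$, cover $\{x\in S:r<|x-z_i|\le2r\}$ by at most $C$ balls $B(y,r/(2W))$ centred in that set. Here $C$ does not depend on $L$. By (3), the cuts that separate $z_i$ from the whole of such a ball have measure at least $r/2$.

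Let $E_i$ be the event that no cut splits $B(z_i,1)$ and that each covering ball is separated from $z_i$ by some cut. For $L$ large enough,
$$\mathbb P(E_i)\ge e^{-W}-C\sum_{j\ge0}e^{-2^{j-1}L}\ge \tfrac12e^{-W}.$$
On $E_i$ we have $B(z_i,1)\subset K_{z_i}\cap S\subset B(z_i,L)$.

Define $\theta_i(x)=\mathbb P(x\in K_{z_i}\mid E_i)$ for $x\in S$. This function equals $1$ on $B(z_i,1)$, vanishes outside $B(z_i,L)$, and is $2e^W$-Lipschitz. By Jensen's inequality and (4),
$$\sum_iw(\theta_i)^2\le2e^W\,\mathbb E\sum_i\mathbf 1_{E_i}\,w(K_{z_i})^2\le C\|w\|^2.$$
The last step holds because a cell counted in this sum contains at most $C$ of the points $z_j$.

So on any finite subset of $S$ we have $\sum_i\theta_i\theta_i^\top\preceq C\zeta_1$. Multiply entrywise by $\zeta_1$. The Schur product theorem and (2) give
$$\sum_i\|\theta_iw\|^2\le C\,w^\top\zeta_2w\le2C\|w\|^2.$$
In particular, multiplication by each $1-\theta_j$ has norm at most $C$.

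Put $\chi_i=\theta_i\prod_{j<i}(1-\theta_j)$. These functions sum to $1$, since at every point some $\theta_j$ equals $1$. At most $C$ of the factors $1-\theta_j$ differ from $1$ on $B(z_i,L)$. Hence $\|\chi_iw\|\le C\|\theta_iw\|$, and (5) follows. ∎

A *patch at $z$* is either a ball $B(z,L)$ with $z\in S$, or a singleton $\{z\}$ with $z\in\mathbb R^D$. For a finite set $F$, define a seminorm $e_F$ by
$$e_F(v)^2=\mathbb E\sum_{K:\,K\cap F\ne\emptyset}v(K)^2.$$

**Lemma A.2 (Decoupling).** *Let $v$ be supported in a patch at $z$. Let $F$ and the support of $v'$ lie in a patch at $z'$. Then*
$$|v(1)|\le C\|v\|,\qquad e_F(v)^2\le Ce^{-|z-z'|}\|v\|^2,\qquad|\langle v,v'\rangle|\le Ce^{-|z-z'|}\|v\|\|v'\|.$$

*Proof.* With probability at least $e^{-WL}$, no cut splits the first patch. So (4) gives $\|v\|^2\ge e^{-WL}v(1)^2$.

Let $\mathcal C$ be the set of cuts that separate $z$ from $z'$ and split neither patch. By (3), $\Lambda(\mathcal C)\ge|z-z'|-2WL$. If the process has a cut in $\mathcal C$, no cell meets both patches. The variable $\sum_Kv(K)^2$ depends only on cuts that split the first patch, so it is independent of the cuts in $\mathcal C$. Therefore $e_F(v)^2\le e^{-\Lambda(\mathcal C)}\|v\|^2$.

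Finally, (4) and Cauchy–Schwarz give $|\langle v,v'\rangle|\le e_{\operatorname{supp}v'}(v)\,e_{\operatorname{supp}v}(v')$, which proves the third bound. ∎

For $z\in S$ and $0<b\le1/2$, write
$$\rho_i=e^{-b|z_i-z|},\qquad w_i=\chi_iw,\qquad[w]_z^2=\sum_i\rho_i^2\|w_i\|^2.$$

**Lemma A.3 (Weighted coercivity).** *There is $b=b(m)$ such that, for all $z\in S$ and all finitely supported $w$ on $S$,*
$$[w]_z^2\le C\sum_j\rho_j^2\langle w,w_j\rangle.$$

*Proof.* In this proof the constants do not depend on $b$. Only finitely many $w_i$ are nonzero. Put $\rho=\sum_i\rho_i\chi_i$ and $d_{ij}=|z_i-z_j|$. Symmetrizing in $i,j$ gives
$$\sum_j\rho_j^2\langle w,w_j\rangle=\|\rho w\|^2+\frac12\sum_{i,j}(\rho_i-\rho_j)^2\langle w_i,w_j\rangle.\tag{6}$$
We have $(\rho_i-\rho_j)^2\le b^2d_{ij}^2e^{bd_{ij}}\rho_i\rho_j$. By Lemma A.2, the last sum in (6) is at most
$$Cb^2\sum_{i,j}d_{ij}^2e^{-d_{ij}/2}\big(\rho_i^2\|w_i\|^2+\rho_j^2\|w_j\|^2\big)$$
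in absolute value. By (1), this is at most $Cb^2[w]_z^2$.

Next,
$$\chi_i\rho w=\rho_iw_i+\sum_j(\rho_j-\rho_i)\chi_jw_i.$$
Only the at most $C$ indices with $d_{ij}\le2L$ contribute. For these, $|\rho_j-\rho_i|\le Cb\rho_i$, and $\|\chi_jw_i\|\le C\|w_i\|$ by (5). So for small $b$ we have $\|\chi_i\rho w\|\ge\frac12\rho_i\|w_i\|$. Applying (5) to $\rho w$ yields $\|\rho w\|^2\ge c[w]_z^2$.

Thus (6) is at least $(c-Cb^2)[w]_z^2$, and it remains to take $b$ small. ∎

**Proof of Theorem 5.1.** Fix this $b$. First take $w=w_X$. Since $w_j$ is supported on $X$, we have $\langle w,w_j\rangle=w_j(1)\le C\|w_j\|$. Lemma A.3, Cauchy–Schwarz and (1) give $[w]_z^2\le C[w]_z$. Taking $z=z_i$, we obtain
$$\|\chi_iw_X\|\le C\quad\text{for all }i\text{ and all finite }X\subset S.\tag{7}$$

Now take $w=w_X-w_Y$ and $r=\operatorname{dist}(z,X\triangle Y)$. If $|z_j-z|<r-L$, then $w_j$ is supported on $X\cap Y$, so
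$$\langle w,w_j\rangle=w_j(1)-w_j(1)=0.$$
For every other $j$, (7), Lemma A.2 and (1) give $|\langle w,w_j\rangle|\le\sum_i|\langle w_i,w_j\rangle|\le C$. Hence
$$[w]_z^2\le C\sum_{|z_j-z|\ge r-L}e^{-2b|z_j-z|}\le Ce^{-br}.$$
By Lemma A.2 and (1),
$$|w(\chi_i)|\le C\|w_i\|\le C[w]_{z_i},\qquad|\langle\delta_z,w\rangle|\le C\sum_ie^{-|z-z_i|}\|w_i\|\le C[w]_z.$$
Since $\langle\delta_z,w\rangle=h_X(z)-h_Y(z)$, both claims follow with $a=b/2$. ∎

**Proof of Corollary 5.2.** Cover $X\triangle Y$ by $N_1(X\triangle Y)$ unit balls with centres $y_l$. Theorem 5.1 and (1) give
$$\sum_i|w_X(\chi_i)-w_Y(\chi_i)|\le C\sum_l\sum_ie^{-a|z_i-y_l|}\le CN_1(X\triangle Y).\tag{8}$$
This proves the bound on differences. Taking $Y=\emptyset$ proves the upper bound on magnitude.

For the lower bound, let $v$ be counting measure on a maximal $1$-separated subset of $X$. Then $v(1)\ge N_1(X)$. The estimate (1) holds for every $1$-separated subset of $S$, so $\|v\|^2\le Cv(1)$. Thus $\operatorname{Mag}(X)\ge v(1)^2/\|v\|^2\ge cN_1(X)$. ∎

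## B. Proofs: Outlier Robustness

**Proof of Theorem 5.3.** By the triangle inequality for $e_F$, (7), Lemma A.2 and (1),
$$e_F(w_X)\le C\quad\text{whenever }F\text{ lies in a patch}.\tag{9}$$

Let $U=X\cup O$ and $v=w_U-w_X$. The weighting equations give
$$\operatorname{Mag}(U)-\operatorname{Mag}(X)=\|v\|^2=v(1-h_X).$$
Take an independent copy of the cut process, with cells $K'$, and put $g(y)=\mathbb P(K'_y\cap O\ne\emptyset)$. Since $g=1$ on $O$ and $h_X=1$ on $X$, we have $1-h_X=(1-h_X)g$ on $U$. Therefore
$$\|v\|^2=v(g)-v(h_Xg).$$

At most $|O|$ cells meet $O$, so
$$|v(g)|=\Big|\mathbb E\sum_{K'\cap O\ne\emptyset}v(K')\Big|\le|O|^{1/2}\|v\|.$$
Since $h_X(y)=\mathbb E\,w_X(K_y)$, we also have
$$v(h_Xg)=\mathbb E\sum_{(K,K')}w_X(K)\,v(K\cap K').$$
Here the sum runs over pairs for which $K'$ meets $O$ and $K\cap K'$ meets $U$. By (2),
$$\mathbb E\sum v(K\cap K')^2\le v^\top\zeta_2v\le2\|v\|^2.$$
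So $|v(h_Xg)|\le\sqrt{2T}\,\|v\|$, where $T=\mathbb E\sum w_X(K)^2$ over the same pairs.

Put $X_j=X\cap B(z_j,L)$. For each pair there is $x\in O$ with $K'=K'_x$ such that either $K=K_x$, or both $K$ and $K'_x$ meet some common $X_j$. By independence,
$$T\le\sum_{x\in O}\Big(e_{\{x\}}(w_X)^2+\sum_je_{X_j}(\delta_x)^2\,e_{X_j}(w_X)^2\Big).$$
By (9), Lemma A.2 and (1), this is at most $C|O|$. Hence $\|v\|\le C|O|^{1/2}$. The claim about $d^t$ follows by applying this to each of its three terms. ∎

To see that the constant cannot be absolute, we adapt an example of Andreeva et al. (2025). Let $X$ consist of $r$ times the standard basis vectors of $\mathbb R^D$, and let $O=\{0\}$. The increment is at least $\langle v,\delta_0\rangle^2=(1-h_X(0))^2$. As $D\to\infty$,
$$h_X(0)=\frac{De^{-r}}{1+(D-1)e^{-\sqrt2r}}\to e^{(\sqrt2-1)r},$$
which is unbounded in $r$.

## C. Proofs: The Jensen–Shannon Limit

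Let $\Pi_\mu$ be the set of points of a Poisson process with finite intensity measure $\mu$. Write $\nabla_yG(X)=G(X\cup\{y\})-G(X)$. The functionals used below are measurable, being continuous on each set of tuples with a fixed pattern of coincidences.

**Lemma C.1.** *Suppose that $G(\emptyset)=0$ and $|G(X)-G(Y)|\le Ce^{-a\operatorname{dist}(z,X\triangle Y)}$. Put $\Psi(\mu)=\mathbb EG(\Pi_\mu)$ and $\eta(y)=e^{-a|y-z|/3}$. Then*
$$|\Psi(\mu)-\Psi(\nu)|\le C\int\eta\,d|\mu-\nu|,\qquad\Big|\frac{d^j}{ds^j}\Psi(s\mu)\Big|\le C\mu(\eta)^j\quad(0\le j\le3).$$

*Proof.* Couple the two processes through a common process of intensity $\mu\wedge\nu$. Their symmetric difference then lies in a Poisson process of intensity $|\mu-\nu|$. Bounding $e^{-a\operatorname{dist}(z,A)}$ by $\sum_{y\in A}\eta(y)$ and taking expectations proves the first claim.

Since $G$ is bounded, the Poisson series can be differentiated term by term (see Last and Penrose, 2017, Chapter 19). This gives
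$$\frac{d^j}{ds^j}\Psi(s\mu)=\int\mathbb E\,\nabla_{y_1}\cdots\nabla_{y_j}G(\Pi_{s\mu})\,d\mu(y_1)\cdots d\mu(y_j).\tag{10}$$
The operators $\nabla_y$ commute. So for $1\le j\le3$ the integrand is at most $C\min_le^{-a|y_l-z|}\le C\prod_l\eta(y_l)$ in absolute value. ∎

**Proof of Theorem 4.2.** Apply Lemma C.1 to $G_i(X)=w_X(\chi_i)$ with $z=z_i$, and call the resulting objects $\Psi_i$ and $\eta_i$. Put $r_i=R(\eta_i)$. Then $\sum_ir_i\le C$ by (1), and $\chi_i\le C\eta_i$.

*Step 1: Poissonization.* Define
$$A_i(s)=\Psi_i(sR)-\tfrac12\Psi_i(sP)-\tfrac12\Psi_i(sQ).$$
By (10), the derivative of $\Psi_i(s\mu)$ at $s=0$ is $\mu(\chi_i)$, which is linear in $\mu$. So $A_i(0)=A_i'(0)=0$, and Lemma C.1 gives
$$|A_i(s)|\le C\min\{1,(sr_i)^2\}.\tag{11}$$
In particular, $\sum_i\int_0^\infty|A_i(s)|\,s^{-2}ds\le C\sum_ir_i\le C$.

Let $M_k(P)$ be the expected magnitude of $k$ samples from $P$. In Definition 4.1 the magnitudes of the individual batches cancel. Both $X\cup Y'$ and $Y\cup X'$ are distributed as $k$ samples from $R$. Hence
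$$\Delta_k=M_k(R)-\tfrac12M_k(P)-\tfrac12M_k(Q).\tag{12}$$
The right side vanishes for $k=0,1$. Using (8) to exchange sum and expectation,
$$A(s):=\sum_iA_i(s)=\sum_{k\ge2}e^{-s}\frac{s^k}{k!}\Delta_k.$$

Corollary 5.2 gives $|\Delta_{k+1}-\Delta_k|\le C$. Thus $|A(s)-\Delta_k|\le C\sqrt k$ for $s\in[k-1,k]$. Since $\int_{k-1}^ks^{-2}ds=1/(k(k-1))$, it follows that
$$\sum_{k\ge2}\frac{|\Delta_k|}{k(k-1)}\le\int_1^\infty|A(s)|\frac{ds}{s^2}+C<\infty.$$
We also have $\int_0^\infty e^{-s}s^{k-2}/k!\,ds=1/(k(k-1))$. So Fubini's theorem yields
$$J(P,Q)=\sum_i\int_0^\infty A_i(s)\frac{ds}{s^2}.\tag{13}$$

*Step 2: Freezing the discriminator.* Let $g:S\to[0,1]$ be Lipschitz, and put
$$\beta=\|f-g\|_{L^1(R)}+\operatorname{Lip}(g),\qquad g_i=g(z_i),\qquad\varepsilon_i=\int\eta_i|f-g_i|\,dR.$$
Since $|f(y)-g_i|\le|f(y)-g(y)|+\operatorname{Lip}(g)|y-z_i|$, (1) gives $\sum_i\varepsilon_i\le C\beta$.

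Recall that $P=2fR$ and $Q=2(1-f)R$. Replace $f$ by the constant $g_i$ to define
$$\bar A_i(s)=\Psi_i(sR)-\tfrac12\Psi_i(2g_isR)-\tfrac12\Psi_i(2(1-g_i)sR).$$
The linear terms again cancel, so $\bar A_i$ also satisfies (11). By Lemma C.1, $|A_i(s)-\bar A_i(s)|\le Cs\varepsilon_i$.

Let $0<\delta<1$. Use the last bound for $\delta/r_i\le s\le1/(\delta r_i)$, and use (11) elsewhere. This gives
$$\sum_i\int_0^\infty|A_i-\bar A_i|\frac{ds}{s^2}\le C\sum_i\Big(\delta r_i+\varepsilon_i\log\frac1\delta\Big)\le C\Big(\delta+\beta\log\frac1\delta\Big).\tag{14}$$

*Step 3: Evaluating the frozen integral.* The function $F(s)=\Psi_i(sR)/s$ is continuous, with $F(0+)=R(\chi_i)$ and $F(\infty)=0$. Frullani's formula therefore gives
$$\int_0^\infty\big(F(s)-F(\alpha s)\big)\frac{ds}s=R(\chi_i)\log\alpha\qquad(\alpha>0).$$
Omitting any term with coefficient zero,
$$\frac{\bar A_i(s)}s=g_i\big[F(s)-F(2g_is)\big]+(1-g_i)\big[F(s)-F(2(1-g_i)s)\big].$$
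Hence
$$\int_0^\infty\bar A_i(s)\frac{ds}{s^2}=R(\chi_i)\,\psi(g_i).\tag{15}$$

*Step 4: Summation.* We have $|\psi'(x)|\le\log\frac1x+\log\frac1{1-x}$ and $\int_0^\delta\log(\delta/x)\,dx=\delta$. These imply
$$|\psi(u)-\psi(v)|\le2|u-v|\log(1/\delta)+2\delta.$$
Since $\sum_i\chi_i=1$ and $\chi_i\le C\eta_i$,
$$\Big|\sum_iR(\chi_i)\psi(g_i)-\mathrm{JS}(P,Q)\Big|\le\sum_i\int\chi_i|\psi(g_i)-\psi(f)|\,dR\le C\beta\log\frac1\delta+2\delta.$$
Combine this with (13)–(15) and take the infimum over $g$. We obtain
$$|J-\mathrm{JS}|\le C\big(\delta+\omega_1\log(1/\delta)\big).$$
Take $\delta=\omega_1$, or let $\delta\to0$ if $\omega_1=0$. Dilation by $t$ divides Lipschitz constants by $t$, which gives the result at every scale. ∎

## D. Proofs: Performance in High Dimensions

**Proof of Theorem 5.4.** On clean data, $\mathbb E\hat\Delta_k^t=\Delta_k^t$. By (12) and Corollary 5.2, $|\Delta_k^t|\le CN_t(S)$. Hence $|\mathbb E\hat J_n^t-J^t|\le CN_t(S)/n$.

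Suppose that $l$ points of a dataset in $S$ are replaced by arbitrary points. Compare each old batch and each new batch with their common unchanged part, using Theorem 5.3. The magnitude changes by at most $C$ times the number of replaced points in the batch.

Each index is selected with probability $k/n$. So $\hat\Delta_k^t$ changes by at most $Clk/n$, and $\hat J_n^t$ changes by at most $Cl(\log n)/n$.

The case $l\le\varepsilon n$ bounds the effect of the adversary. The case $l=1$ and McDiarmid's bounded differences inequality show that, on clean data,
$$|\hat J_n^t-\mathbb E\hat J_n^t|\le C\log n\sqrt{\log(2/\delta)/n}$$
with probability at least $1-\delta$. Theorem 4.2 bounds the remaining error. ∎

**Proof of Proposition 5.5.** Let $h=n^{-\gamma}$. Choose $2h$-separated points $u_1,v_1,\dots,u_N,v_N$ in $[3/4,1]^r$, with $N\asymp h^{-r}$. Let $Q$ have mass $1/2$ at the origin and mass $1/(4N)$ at each of these points. For $\xi\in[0,1]^N$, define $P_\xi$ by
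$$P_\xi\{u_i\}=\frac{h\xi_i}{2N},\qquad P_\xi\{v_i\}=\frac{h(1-\xi_i)}{2N},\qquad P_\xi\{0\}=1-\frac h2.$$
The discriminator is at most $2h$ at each $u_i,v_i$, and at most $2/3$ at the origin. So for large $n$ it is $1$-Lipschitz on the support, and it extends to a $1$-Lipschitz function from $S$ to $[0,1]$.

An atom with masses $p\le q$ contributes $\frac12[q\log2+p\log(2p/q)-p]+O(p^2/q)$ to JS. Therefore
$$\mathrm{JS}(P_\xi,Q)=b_h+\frac h{4N}\sum_i\psi(\xi_i)+O(h^2),$$
where $b_h$ does not depend on $\xi$.

Since $\gamma(r+1)>1$, we can fix an integer $\ell$ such that $N(nh/N)^{\ell+1}\to0$. The function $\psi$ is not a polynomial. By Hahn–Banach and the Jordan decomposition, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $\ell$ moments and $\nu_0(\psi)\ne\nu_1(\psi)$. Draw the $\xi_i$ independently from one of these priors. By the law of large numbers, JS lies with probability tending to one within $o(h)$ of a value determined by the prior. The two values differ by a fixed multiple of $h$.

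The assignment of sample points to the origin and to the pairs $\{u_i,v_i\}$ has a law independent of $\xi$. Given an assignment in which no pair receives more than $\ell$ points from $P_\xi$, the data have the same law under both priors. The other assignments have total probability at most $N(nh/N)^{\ell+1}\to0$.

So the two laws of the data are at total variation distance $o(1)$. For small $c$, an estimator with error below $ch$ with probability above $2/3$ on every pair would distinguish them. This is a contradiction. ∎

## E. Proofs: The Uncorrected Distance

In this appendix, constants depend on $D$.

**Proof of Theorem 5.6.** Let $\kappa=\int e^{-|y|}dy$. Apply Lemma C.1 to $G(X)=h_X^1(0)/\kappa$, identifying intensities with their densities. By its Lipschitz bound, $\Psi$ extends to all $u\ge0$ with $\int\eta u<\infty$. Let $\phi(\lambda)$ be its value at the constant function $\lambda$.

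The functions $\lambda\mapsto\Psi(\lambda\mathbf 1_{|y|\le r})$ converge to $\phi$ as $r\to\infty$. They and their first three derivatives are uniformly bounded. By Arzelà–Ascoli, the convergence holds locally in $C^2$, and $\phi,\phi',\phi''$ are bounded. Clearly $\phi(0)=0$. We have
$$h^1_{\{y\}}(0)=e^{-|y|},\qquad h^1_{\{y,y'\}}(0)=\frac{e^{-|y|}+e^{-|y'|}}{1+e^{-|y-y'|}}\quad(y\ne y').$$
Substituting these into (10) gives
$$\phi'(0)=1,\qquad\phi''(0)=-2\int\frac{dy}{1+e^{|y|}}<0.$$

Integrating the potential gives $\operatorname{Mag}_t(X)=t^D\int G(t(X-z))\,dz$. Let $u\ge0$ be integrable and let $t^D=n/\lambda$. The process $t(\Pi_{nu}-z)$ has intensity $\lambda u(z+\cdot/t)$. So Lemma C.1 gives
$$\Big|\frac1n\mathbb E\operatorname{Mag}_t(\Pi_{nu})-\Phi_\lambda(u)\Big|\le C\int\eta(y)\,\|u(\cdot+y/t)-u\|_{L^1}\,dy\to0,\tag{16}$$
by continuity of translations in $L^1$.

Take $u=p$ or $u=p+q$. By Corollary 5.2, replacing Poisson sample sizes by $n$ changes the expected magnitude by $O(\sqrt n)$. The same corollary gives bounded differences. McDiarmid's inequality and Borel–Cantelli then give almost sure convergence.

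Finally, apply (16) with $u=\alpha\mathbf 1_{[0,1]^D}$, for which $\Phi_\lambda(u)=\phi(\alpha\lambda)/\lambda$. Monotonicity of magnitude under inclusion shows that $\phi$ is nondecreasing. Inverting (2) gives $\operatorname{Mag}_t\le(t'/t)\operatorname{Mag}_{t'}$ for $t\le t'$. With $\alpha=1$ and $t'/t=2^{1/D}\le2$, this yields $\phi(2\lambda)/(2\lambda)\le2\phi(\lambda)/\lambda$. ∎

**Proof of Theorem 5.7.** Here constants may also depend on $p$ and $q$. Let $(U,u)$ be one of $(X_n,p)$, $(Y_n,q)$ and $(X_n\cup Y_n,p+q)$. Put $\sigma=\int u$, so that $|U|=\sigma n$ almost surely. The substitution $\lambda=n/t^D$ gives
$$\frac Dn\int_1^\infty\big(\operatorname{Mag}_t(U)-\sigma n\big)\frac{dt}t+\sigma\log n=\int_0^n\Big(\frac{\operatorname{Mag}_t(U)}n-\sigma\mathbf 1_{\lambda<1}\Big)\frac{d\lambda}\lambda.\tag{17}$$

For $t\ge1$, Corollary 5.2 gives $\operatorname{Mag}_t(U)/n\le Ct^D/n=C/\lambda$. We also have
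$$0\le|U|-\operatorname{Mag}_t(U)\le\sum_{x\ne y\in U}e^{-t|x-y|}.$$
The left inequality is that of Gomi and Meckes (2025). The right one follows from $\mathbf 1^\top\zeta_t^{-1}\mathbf 1\ge2|U|-\mathbf 1^\top\zeta_t\mathbf 1$. Since the densities are bounded, the sum has expectation at most $Cn^2t^{-D}=Cn\lambda$.

So the bracket on the right of (17) has $L^1$ norm at most $C\min\{\lambda,1/\lambda\}$. For each $\lambda$ it converges in $L^1$, by Theorem 5.6 and boundedness. By dominated convergence, (17) tends in $L^1$ to
$$\int_0^\infty\!\!\int\Big(\frac{\phi(\lambda u(z))}{\lambda}-u(z)\mathbf 1_{\lambda<1}\Big)dz\,\frac{d\lambda}\lambda=\int u\,(c_D-\log u)\,dz,$$
where
$$c_D=\int_0^\infty\Big(\frac{\phi(s)}s-\mathbf 1_{s<1}\Big)\frac{ds}s.$$
Here we substituted $s=\lambda u(z)$. Fubini's theorem applies because the absolute integral is at most $\int u\,(C+|\log u|)<\infty$.

The case $u=p$ is the first claim. The second follows by combining the three cases and using $\mathrm{JS}(p,q)=H(\frac{p+q}2)-\frac12H(p)-\frac12H(q)$. ∎

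## F. Proofs: Generative Modelling

**Proof of Theorem 6.1.** A continuous density on $\mathbb R^D$ has infimum zero, so it takes every sufficiently small positive value. The inequality $\phi(2\lambda)\le4\phi(\lambda)$ is strict for small $\lambda>0$, because $\phi(\lambda)\sim\lambda$. Therefore
$$\tau_i:=\frac{2\Phi_{\lambda_i}(p)}{\Phi_{\lambda_i}(2p)}>\frac12.$$

Let $g$ be bounded with $\int gp=0$. For small $s$, the function $q_s=(1+sg)p$ is a density. Since $\phi'$ is bounded, we may differentiate under the integral:
$$\frac d{ds}\Big|_{s=0}\mathcal L(q_s)=\int V(p)\,g\,p\,dz,\qquad V(v)=\sum_i\frac{\tau_i\phi'(2\lambda_iv)-\phi'(\lambda_iv)}{\Phi_{\lambda_i}(2p)}.$$
Moreover,
$$V'(0)=\phi''(0)\sum_i\frac{\lambda_i(2\tau_i-1)}{\Phi_{\lambda_i}(2p)}<0.$$
So $V(p)$ is a bounded, continuous, nonconstant function on the open set $\{p>0\}$. It therefore has positive variance under $p$.

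Take $g=\int V(p)p\,dz-V(p)$. The derivative above is then minus this variance. Hence $\mathcal L(q_s)<\mathcal L(p)$ for all small $s>0$. ∎

**Proof of Corollary 6.2.** For each $g:S\to[0,1]$,
$$\|f-g\|_{L^1(R)}=\tfrac12\,\big|(1-g)P-gQ\big|(S).$$
Thus $\omega_t$ is a Lipschitz function of $Q$ in total variation, uniformly in $t$. Since it tends to zero for each $Q$, it does so uniformly on $\mathcal Q$. Theorem 4.2 then gives uniform convergence of $J^t$.

If $P\in\mathcal Q$, then $J^t(P,Q_t)\le J^t(P,P)+o(1)=o(1)$. Hence $\mathrm{JS}(P,Q_t)\to0$, and Pinsker's inequality gives $Q_t\to P$ in total variation. ∎
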